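# Sharp convergence thresholds for multi-step inertial proximal contraction algorithms with time-varying parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-step inertial proximal contraction algorithm of Zhang, Dong and Chen without any summability condition on its iterates. To each sequence of inertial parameters whose effect fades geometrically, we attach a critical relaxation parameter $\gamma^*$. For $\gamma<\gamma^*$ the algorithm converges weakly with best-iterate residual $o(k^{-1/2})$, and linearly under an error bound. If the sequence is nonnegative or periodic, then for $\gamma>\gamma^*$ the algorithm diverges on some monotone problem with admissible stepsizes. This determines the threshold for parameters chosen freely from any compact subset of the open $\ell^1$ unit ball. For nonnegative boxes, and for symmetric boxes when $\gamma\ge1$, the threshold is explicit. For $\gamma=1$ we also find the best speed-up on slowly converging linear modes that is compatible with $\gamma^*\ge1$: with $s$ inertial steps its supremum is $1+\cos\frac{\pi}{s+2}$.

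## 1. Introduction

Consider, in a real Hilbert space $H$, the monotone variational inclusion

$$0\in A(x)+f(x),\tag{1.1}$$

where $A$ is maximally monotone and $f$ is monotone and Lipschitz continuous.

Inertial methods for (1.1) descend from Polyak's heavy ball method [14]. Alvarez and Attouch [1] proved that the inertial proximal point method converges when its parameters are nonnegative, nondecreasing and bounded by a constant below $1/3$. Moudafi and Oliny [13] added a cocoercive forward step and asked which inertial parameters are best. Attouch and Cabot [2] combined inertia with a relaxation parameter $\gamma$. For constant inertia $\alpha$, their condition is

$$\gamma<\frac{2(1-\alpha)^2}{1-\alpha+2\alpha^2}.\tag{1.2}$$

For variable inertia, the conditions in [2] and [12] couple the parameters of different iterations.

Less is known when several previous iterates are used. Liang [11] and Dong et al. [6] proved convergence under summability conditions on the iterates; see also the general framework of [4]. Iyiola and Shehu [9] gave a sufficient region for two constant parameters in the proximal point method.

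Zhang, Dong and Chen [17] introduced the multi-step inertial proximal contraction algorithm (MiPCA) for (1.1). It applies a relaxed contraction step at

$$\omega_k=x_k+\sum_{i=0}^{s-1}\alpha_{i,k}(x_{k-i}-x_{k-i-1}).\tag{1.3}$$

Their convergence theorem also assumes summability, except for $s=1$ with nondecreasing parameters. They asked for a convergence rate and for parameters that do not involve the iterates. They also observed that a second inertial step helps, while a third adds little.

The purpose of this article is to find which parameters can be used. We assume that the inertial recursion forgets its past geometrically, which is the case if $\sup_k\sum_i|\alpha_{i,k}|<1$. We allow all the stepsizes admitted in [17]. The results are as follows.

- Every such parameter sequence has a threshold $\gamma^*$, defined by one quadratic form. Below it, MiPCA converges, with rates (Theorem 3.1).
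- The threshold is exact for every nonnegative sequence and for every periodic sequence, whatever its signs (Theorems 3.2 and 3.3). The first result uses unbounded stepsizes. The second uses a strongly monotone problem and a constant stepsize that passes a line search test.
- If the parameters range freely over a compact subset of the open $\ell^1$ unit ball, periodic sequences decide the threshold (Theorem 3.4).
- Let $\bar a=\sum_i\bar\alpha_i\in(0,1)$. All choices $0\le\alpha_{i,k}\le\bar\alpha_i$ give convergence if and only if
$$\gamma\le\bar\gamma:=\frac{2(1-\bar a)^2}{1-\bar a+2\bar a^2+2\sum_i i\,\bar\alpha_i}.\tag{1.4}$$
For $\gamma=1$, all choices $|\alpha_{i,k}|\le\bar\alpha_i$ give convergence if and only if $3\bar\alpha_0+5\bar\alpha_1+7\bar\alpha_2+\cdots\le1$ (Theorem 3.5).
- For $\gamma=1$, the best speed-up on slow linear modes among sequences with $\gamma^*\ge1$ is $1+\cos\frac\pi{s+2}$ (Theorem 3.6).

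Several ingredients come from earlier work. Our weights $t_k$ extend those of [2] from $s=1$ to all $s$. The auxiliary sequence $z_k$ is familiar from the heavy ball method [8]. For constant parameters, our criterion becomes a frequency condition of the kind used for multistep integrators [5]. Building operators by Lipschitz extension is standard [16]. The main new points are the exact criterion for time-varying multi-step inertia and the construction of monotone problems on which its failure causes divergence.

Section 2 collects known facts. Section 3 contains the algorithm and its analysis. Variational inequalities are treated in Section 4, and examples are given in Section 5.

## 2. Preliminaries

We regard $\mathbb C$ as the Euclidean plane and write $\mathrm i$ for the imaginary unit. For a sequence $b$, put $\|b\|^2=\sum_k\|b_k\|^2$, and let $b_{[l,N)}$ be $b$ with the terms outside $l\le k<N$ replaced by zero. The letters $c,C$ denote positive constants that do not depend on the iteration indices.

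**Lemma 2.1** ([3]). *The operator $A+f$ in (1.1) is maximally monotone. Hence $v_k\in(A+f)(y_k)$, $v_k\to0$ and $y_k\rightharpoonup y$ imply that $y$ solves (1.1).*

**Lemma 2.2** ([10]). *A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same Lipschitz constant.*

**Lemma 2.3** ([7]). *If $1-2\sum_{l=1}^sn_l\cos l\vartheta\ge0$ for all $\vartheta$, then $|n_l|\le\cos\frac\pi{s+2}$ for every $l$. The value $n_1=\cos\frac\pi{s+2}$ is attained.*

Fejér's inequality is the case $l=1$. The other cases follow from it by averaging over the shifts $\vartheta+2\pi j/l$.

## 3. Algorithms and convergence analysis

### 3.1. The algorithm and its threshold

**Algorithm 3.1** (MiPCA [17]). Fix $s\ge1$, $\gamma\in(0,2)$ and $x_{-s}=\dots=x_0\in H$. For $k\ge0$:

(S.1) Choose $\alpha_{i,k}\in(-1,1)$ and $\lambda_k>0$. Form $\omega_k$ by (1.3), and put
$$y_k=(I+\lambda_kA)^{-1}(\omega_k-\lambda_kf(\omega_k)).$$
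If $y_k=\omega_k$, stop; this point solves (1.1).

(S.2) Put
$$d_k=\omega_k-y_k-\lambda_k(f(\omega_k)-f(y_k)),\qquad \beta_k=\frac{\langle\omega_k-y_k,d_k\rangle}{\|d_k\|^2},\qquad x_{k+1}=\omega_k-\gamma\beta_kd_k.$$

We consider runs that do not stop, under the assumptions of [17].

**Condition (i).** The solution set $\Gamma$ of (1.1) is nonempty.

**Condition (ii).** $A$ is maximally monotone, and $f$ is monotone and $L$-Lipschitz.

**Condition (iii).** For some $c_1,c_2,\underline\lambda>0$ and all $k$,
$$\langle\omega_k-y_k,d_k\rangle\ge c_1\|\omega_k-y_k\|^2,\qquad\beta_k\ge c_2,\qquad\lambda_k\ge\underline\lambda.$$

Condition (iii) holds if $\inf\lambda_k>0$ and, for some $\nu<1$,

$$\lambda_k\|f(\omega_k)-f(y_k)\|\le\nu\|\omega_k-y_k\|.\tag{3.1}$$

This covers stepsizes in a compact subinterval of $(0,1/L)$, as well as backtracking on the test (3.1).

We call $\alpha=(\alpha_{i,k})$ a *schedule*. The pair $(\alpha,\gamma)$ is *unconditionally convergent* if, in every run satisfying Conditions (i)–(iii), the sequences $x_k,\omega_k,y_k$ converge weakly to one point of $\Gamma$.

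Put $g_k=\gamma\beta_kd_k$ and $v_k=d_k/\lambda_k$. Then $v_k\in(A+f)(y_k)$, so $\langle d_k,y_k-u\rangle\ge0$ for $u\in\Gamma$. As in [17, Lemma 3.7], it follows that

$$\sigma_k(u):=\langle g_k,\omega_k-u\rangle-\frac{\|g_k\|^2}\gamma\ge0,\qquad\|\omega_k-y_k\|\le\frac{\|g_k\|}{\gamma\sqrt{c_1c_2}},\qquad\|v_k\|\le\frac{\|g_k\|}{\gamma c_2\underline\lambda}.\tag{3.2}$$

A *trajectory* is any triple $(x_k,\omega_k,g_k)$ in a Hilbert space that satisfies (1.3), $x_{k+1}=\omega_k-g_k$ and $x_{-s}=\dots=x_0$. For $j,k\ge0$, put $a_{kj}=\alpha_{k-1-j,k}$ if $1\le k-j\le s$, and $a_{kj}=0$ otherwise. The increments $h_k=x_{k+1}-x_k$ satisfy

$$h_k=\sum_{j<k}a_{kj}h_j-g_k.\tag{3.3}$$

Thus $h=-Gg$, where $G$ is the lower triangular inverse of $I-(a_{kj})$.

**Definition 3.1.** A schedule is *fading* if $|G_{kj}|\le C\theta^{k-j}$ for some $\theta\in(0,1)$ and all $k\ge j$.

If $\sum_i|\alpha_{i,k}|\le\bar a$ for all $k$, with $0<\bar a<1$, induction gives $|G_{kj}|\le\bar a^{(k-j)/s}$. Such a schedule is therefore fading.

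For a fading schedule, define

$$t_j=\sum_{m\ge j}G_{mj},\qquad r_{kj}=\sum_{m>k}G_{mj}\quad(k>j).$$

We call $t_j$ the *gain*, since $-t_jg_j$ is the total displacement eventually caused by $g_j$. We have $|t_j|\le C$, $|r_{kj}|\le C\theta^{k-j}$ and

$$t_j=1+\sum_{k>j}t_ka_{kj},\qquad t_j-r_{j+1,j}=1+\alpha_{0,j+1}>0.\tag{3.4}$$

For finitely supported $b$, put

$$Q_\gamma(b)=\sum_kq_k(b),\qquad q_k(b)=\Big(\frac{2t_k}\gamma-t_k^2\Big)\|b_k\|^2-2t_k\sum_{j<k}r_{kj}\langle b_j,b_k\rangle.$$

This form is bounded on $\ell^2$. Lower bounds for real sequences extend to vector sequences by taking coordinates. Moreover,

$$Q_\gamma(b)-Q_{\gamma'}(b)=\Big(\frac2\gamma-\frac2{\gamma'}\Big)\sum_kt_k\|b_k\|^2.\tag{3.5}$$

**Definition 3.2.** The form $Q_\gamma$ is *eventually coercive* if there are $n$ and $\delta>0$ such that $Q_\gamma(b)\ge\delta\|b\|^2$ for all $b$ finitely supported in $[n,\infty)$. The *threshold* $\gamma^*(\alpha)$ is the supremum of such $\gamma>0$, or $0$ if there are none.

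Eventual coercivity forces $t_k\ge\gamma\delta/2$ for $k\ge n$. By (3.5), it therefore holds for every $\gamma<\gamma^*(\alpha)$.

### 3.2. Convergence analysis

**Lemma 3.1.** *Consider a trajectory of a fading schedule, and put $z_k=x_0-\sum_{j<k}t_jg_j$. For every $u$,*

$$\omega_k=z_k+\sum_{j<k}r_{kj}g_j,\tag{3.6}$$

$$\|z_{k+1}-u\|^2=\|z_k-u\|^2-q_k(g)-2t_k\sigma_k(u).\tag{3.7}$$

*If $g$ is finitely supported, then*

$$Q_\gamma(g)=\Big(\frac2\gamma-2\Big)\sum_kt_k\|g_k\|^2+\|h\|^2-2\sum_{j<l\le k}t_ka_{kj}\langle h_j,h_l\rangle.\tag{3.8}$$

*Proof.* We have $\omega_k=x_{k+1}+g_k=x_0-\sum_{j<k}\big(\sum_{m=j}^kG_{mj}\big)g_j$, which is (3.6). Expanding $\|z_k-u-t_kg_k\|^2$ and inserting (3.6) gives (3.7).

For (3.8), take $x_0=u=0$. The increments decay geometrically, and $x_k$ and $z_k$ have the same limit $x_\infty$. Since $\sigma_k(0)=\langle g_k,x_{k+1}\rangle+(1-1/\gamma)\|g_k\|^2$, summing (3.7) gives

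$$Q_\gamma(g)=\Big(\frac2\gamma-2\Big)\sum_kt_k\|g_k\|^2-\|x_\infty\|^2-2\sum_kt_k\langle g_k,x_{k+1}\rangle.$$

By (3.3) and (3.4),

$$-\sum_kt_k\langle g_k,x_{k+1}\rangle=\sum_j\langle h_j,x_{j+1}\rangle-\sum_{j<k}t_ka_{kj}\langle h_j,x_{k+1}-x_{j+1}\rangle.$$

Finally, $2\sum_j\langle h_j,x_{j+1}\rangle=\|x_\infty\|^2+\|h\|^2$. ∎

**Lemma 3.2.** *Let Conditions (i)–(iii) hold, with a fading schedule. Suppose that $t_k\ge0$ for large $k$, that $\inf_NQ_\gamma(g_{[0,N)})>-\infty$, and that $g_k\to0$. Then $x_k,\omega_k,y_k$ converge weakly to one point of $\Gamma$.*

*Proof.* For $u\in\Gamma$, put

$$E_N(u)=\|z_N-u\|^2+Q_\gamma(g_{[0,N)}).\tag{3.9}$$

By (3.2) and (3.7), $E_{N+1}(u)\le E_N(u)$ whenever $t_N\ge0$. Hence $E_N(u)$ converges and $z_N$ is bounded.

By (3.2) and (3.6), the differences between $x_{k+1},\omega_k,y_k,z_k$ tend to zero, and $v_k\to0$. Lemma 2.1 shows that every weak cluster point lies in $\Gamma$. If $u,u'$ are two such points, then $E_N(u)-E_N(u')$ converges, and hence so does $\langle z_N,u-u'\rangle$. This gives $u=u'$. ∎

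**Theorem 3.1.** *Let Conditions (i)–(iii) hold, let $\alpha$ be fading, and let $\gamma<\gamma^*(\alpha)$.*

(a) *The sequences $x_k,\omega_k,y_k$ converge weakly to one solution, and $\sum_k\|v_k\|^2<\infty$. In particular, $\min_{k\le N}\|v_k\|=o(N^{-1/2})$.*

(b) *Suppose also that, for some $K,\varepsilon>0$,*
$$\operatorname{dist}(y,\Gamma)\le K\|v\|\quad\text{whenever }v\in(A+f)(y),\ \|v\|\le\varepsilon.\tag{3.10}$$
*Then the convergence is in norm and R-linear.*

*Proof.* Put $U_n=\sum_{j<n}\theta^{n-j}\|g_j\|^2$. Let $\delta$ be a coercivity constant, let $n$ be large, and let $u\in\Gamma$. Sum (3.7) over $n\le k<N$. The terms with $j<n\le k$ have total modulus at most

$$C\Big(\sum_{j<n}\theta^{n-j}\|g_j\|\Big)\Big(\sum_{k=n}^{N-1}\theta^{k-n}\|g_k\|\Big)\le CU_n+\frac\delta2\|g_{[n,N)}\|^2.$$

Therefore

$$\frac\delta2\sum_{k\ge n}\|g_k\|^2\le\operatorname{dist}(z_n,\Gamma)^2+CU_n.\tag{3.11}$$

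Thus $g$ is square summable, and (a) follows from (3.2) and Lemma 3.2.

Under (3.10), relations (3.2) and (3.6) give $\operatorname{dist}(z_n,\Gamma)^2\le C(U_n+\|g_n\|^2)$ for large $n$. Put $V_n=U_n+\sum_{k\ge n}\|g_k\|^2$. By (3.11),

$$V_n-V_{n+1}=(1-\theta)(U_n+\|g_n\|^2)\ge cV_n.$$

Hence $g_n$ decays geometrically. So does $h=-Gg$, and (b) follows. ∎

The theorem concerns only the schedule that a run actually produces. It therefore also applies when the parameters are chosen from the iterates.

### 3.3. Divergence above the threshold

**Lemma 3.3.** *If a fading schedule has $Q_\gamma\ge0$ for some $\gamma>0$, then all its gains are positive.*

*Proof.* The diagonal entries give $t_k\ge0$. By (3.4), $t$ cannot vanish at $s+1$ consecutive indices. So if it vanishes somewhere, there is $j$ with $t_j=0<t_{j+1}$. The restriction of $Q_\gamma$ to $\{j,j+1\}$ then has a zero diagonal entry and, by (3.4), a nonzero off-diagonal entry. This contradicts $Q_\gamma\ge0$. ∎

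The next lemma shows that negative directions of $Q_\gamma$ produce growth.

**Lemma 3.4.** *Fix $\gamma$ and a fading schedule. Consider the trajectory in $\mathbb C$ with $x_0=1$ and $g_k=\kappa_k\omega_k$, where $|\kappa_k|\le\varepsilon$. Put $\pi_k=\operatorname{Re}\kappa_k-|\kappa_k|^2/\gamma$. If $\varepsilon$ is small enough, then $z_k\ne0$, $|\omega_k/z_k-1|\le C\varepsilon$, and for all $l<N$,*

$$\Big|\log\Big|\frac{z_N}{z_l}\Big|^2+Q_\gamma(\kappa_{[l,N)})\Big|\le C\Big(\varepsilon^2+\sum_{k=l}^{N-1}\big(|\pi_k|+\varepsilon|\kappa_k|^2\big)\Big).\tag{3.12}$$

*Here $C$ does not depend on $\kappa$ or $\varepsilon$.*

*Proof.* Suppose that $|\omega_j|\le2|z_j|$ for all $j<k$. Then $|z_{j+1}-z_j|\le C\varepsilon|z_j|$. For small $\varepsilon$, this gives $z_k\ne0$ and

$$|z_j/z_k-1|\le(1-C\varepsilon)^{-(k-j)}-1\le C'\varepsilon\,\theta^{-(k-j)/2}.$$

Now (3.6) gives $|\omega_k/z_k-1|\le C\varepsilon\le1$, which closes the induction. It follows that $g_j/z_k=\kappa_j\big(1+O(\varepsilon\theta^{-(k-j)/2})\big)$ for $j\le k$.

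Divide (3.7), with $u=0$, by $|z_k|^2$ and take logarithms. Since $\sigma_k(0)=\pi_k|\omega_k|^2$, we obtain

$$\log\Big|\frac{z_{k+1}}{z_k}\Big|^2=-q_k(\kappa)+O\Big(|\pi_k|+\varepsilon|\kappa_k|\sum_{j\le k}\theta^{(k-j)/2}|\kappa_j|\Big).$$

Sum over $l\le k<N$. The terms with $j<l$ contribute $O(\varepsilon^2)$, and $2|\kappa_k\kappa_j|\le|\kappa_k|^2+|\kappa_j|^2$ bounds the remaining errors. ∎

Let $H=\mathbb C$ and $\xi>0$. If one of $A,f$ is multiplication by $\mathrm i\xi$ and the other is zero, direct substitution in Algorithm 3.1 gives

$$g_k=\kappa_k\omega_k,\qquad\kappa_k=\frac{\gamma\,\mathrm i\lambda_k\xi}{1+\mathrm i\lambda_k\xi},\qquad\pi_k=0.\tag{3.13}$$

**Remark 3.1.** Take $\lambda_k=1$ and $\xi=N^{-1/2}$, with $N$ large. Lemma 3.4 gives $\min_{k\le N}|v_k|\ge cN^{-1/2}$. So no fading schedule admits a uniform residual bound with an exponent better than $1/2$.

**Theorem 3.2.** *Let $\alpha$ be fading and nonnegative, and let $\gamma^*(\alpha)<\gamma<2$. There are a bounded skew linear operator $A$ on $\ell^2(\mathbb C)$, stepsizes $\lambda_k\ge1$ and a starting point such that, with $f=0$, Conditions (i)–(iii) hold and $x_k$ is unbounded.*

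*Proof.* Here $t_k\ge1$ and $r_{kj}\ge0$. Fix $\gamma'\in(\gamma^*,\gamma)$ and put $\delta=1/\gamma'-1/\gamma$. The form $Q_{\gamma'}$ is not eventually coercive. By (3.5), every tail therefore supports a finite real sequence $b\ne0$ with $Q_\gamma(b)\le-\delta\|b\|^2$. Replacing $b$ by $|b|$ preserves this inequality.

Scale such sequences to have maximum $\varepsilon$, and add many of them with widely separated supports. Since $r_{kj}$ decays geometrically, every tail supports a finite sequence with

$$0\le b_k\le\varepsilon,\qquad Q_\gamma(b)\le-\tfrac\delta2\|b\|^2,\tag{3.14}$$

and with $\|b\|$ as large as we wish.

For $\kappa_k=\gamma\mathrm ib_k/(1+\mathrm ib_k)$ we have $Q_\gamma(\kappa)=\gamma^2Q_\gamma(b)+O(\varepsilon)\|b\|^2$. Fix $\varepsilon$ small enough. If $b$ is supported in $[0,N)$, Lemma 3.4 then gives

$$\log|\omega_N|\ge c\|b\|^2-C.\tag{3.15}$$

We define the stepsizes in stages, starting from $N_0=0$. At stage $m$, choose $b^{(m)}$ satisfying (3.14), supported in an interval $[N_{m-1},N_m)$, with $\|b^{(m)}\|^2\ge m$. On this interval put $\lambda_k=1+b_k^{(m)}/\xi_m$. As $\xi_m\to0$, we have $\lambda_k\xi_m\to b^{(m)}_k$ for every $k<N_m$. By continuity and (3.15), we can choose $\xi_m\in(0,1/m]$ so that the scalar run (3.13) with $\xi=\xi_m$ satisfies $\log|\omega_{N_m}|\ge cm-C-1$.

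Let $A=\operatorname{diag}(\mathrm i\xi_m)$ and $f=0$. Then $\beta_k=1$, and Conditions (i)–(iii) hold. The maps $x_0\mapsto\omega_k$ are bounded and linear, and their norms are unbounded. By the Banach–Steinhaus theorem, $\omega_k$ is unbounded for a residual set of starting points. For these points $x_k$ is unbounded too.

The algorithm stops only if $\omega_k=0$. For each $k$ this defines a proper closed subspace of starting points, because the $m$th diagonal entry of $x_0\mapsto\omega_k$ tends to $1$. Baire's theorem lets us avoid all these subspaces. ∎

For parameters of both signs, a negative direction of $Q_\gamma$ need not be nonnegative, so it cannot always be encoded in the stepsizes in this way. We encode it in a nonlinear operator instead.

**Theorem 3.3.** *Let $\alpha$ be fading and periodic in $k$, and let $\gamma^*(\alpha)<\gamma<2$. There are a finite-dimensional space $H$, a skew linear $A$, a strongly monotone Lipschitz $f$, a number $\nu<1$ and a starting point with the following properties. The stepsize $\lambda_k=1$ satisfies (3.1) at every iteration, Conditions (i)–(iii) hold, and $\|x_k\|$, $\|y_k\|$ and $\|v_k\|$ grow at least geometrically.*

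*Proof.* **Step 1: a growing planar trajectory.** The form $Q_\gamma$ takes a negative value. Otherwise Lemma 3.3 and periodicity would give $\inf t_k>0$, and (3.5) would give $\gamma^*\ge\gamma$.

Repeat a finite real sequence with negative value, using a large multiple of the period of $\alpha$ as the spacing. Distinct copies interact arbitrarily little. We obtain a periodic real sequence $b$ with

$$Q_\gamma(b_{[l,N)})\le-c(N-l)+C\qquad(l<N).$$

Apply Lemma 3.4 with $\kappa_k=\mathrm i\varepsilon b_k+\varepsilon^2(b_k^2/\gamma+\eta)$, where $0<\eta\le1$. Then $\pi_k=\varepsilon^2\eta+O(\varepsilon^4)$, and

$$\log|z_N/z_l|^2\ge\varepsilon^2(c-C\eta-C\varepsilon)(N-l)-C.$$

Fix $\eta$ small and then $\varepsilon$ small. Put $w_k=|z_k|$. For some $\rho\in(0,1)$ and $c_0>0$,

$$w_l\le C\rho^{k-l}w_k\quad(l\le k),\qquad\langle g_k,\omega_k\rangle-|g_k|^2/\gamma\ge2c_0w_k^2.\tag{3.16}$$

Also $|g_k|\le w_k/4$, and both $w_{k+1}$ and $|\omega_k|$ lie in $[w_k/2,2w_k]$.

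**Step 2: making the corrections monotone.** Let $X=\mathbb C\times\mathbb R^D$. Index the standard basis $e_j$ of the second factor modulo $D$, and let $\mathbf 1$ be its sum. Consider the trajectory in $X$ with

$$\hat x_0=(1,0),\qquad\hat g_k=(g_k,\tau w_ke_k).$$

By (3.6), the second component of $\hat\omega_k$ is $-\tau\sum_{j<k}(t_j-r_{kj})w_je_j$. Its norm is at most $C\tau w_k$, uniformly in $D$.

Put $p_k=\hat\omega_k-\hat g_k/\gamma$. Fix $\tau>0$ so small that, for every $D$ and with $C_0$ independent of $D$,

$$\langle\hat g_k,p_k\rangle\ge c_0w_k^2,\qquad\|\hat g_k\|\le C_0w_k,\qquad\|p_k\|\le C_0w_k.$$

For $l<k$, (3.4) shows that the coefficient of $e_{k-1}$ in $\hat\omega_k-\hat\omega_l$ is

$$-\tau(1+\alpha_{0,k})w_{k-1}+O(\tau\rho^Dw_k).$$

By periodicity, $\inf_k(1+\alpha_{0,k})>0$. We can therefore fix $D$ so large that

$$\|\hat\omega_k-\hat\omega_l\|\ge cw_k\quad(l<k),\qquad4C_0^2w_l\le c_0w_k\quad(l\le k-D).\tag{3.17}$$

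Now put

$$\tilde p_k=p_k-\frac{C_0^2}\tau w_k(\mathbf 1-e_k).$$

If $l\equiv k\pmod D$, then $\langle\hat g_l,\tilde p_k\rangle=\langle\hat g_l,p_k\rangle\le C_0^2w_lw_k$. Otherwise $\langle\hat g_l,\tilde p_k\rangle\le0$. With (3.17), this yields

$$\langle\hat g_k,\tilde p_k\rangle\ge c_0w_k^2,\qquad\langle\hat g_k-\hat g_l,\tilde p_k-\tilde p_l\rangle\ge\tfrac{c_0}2w_k^2\quad(l<k).\tag{3.18}$$

**Step 3: the operators.** Let $H=X\times X\times\mathbb R$ and $A(x,x',x'')=(-x',x,0)$. For a large constant $\Lambda$, put

$$W_k=(\hat\omega_k,0,0),\qquad Y_k=(\tilde p_k,\tilde p_k,-\Lambda w_k).$$

Prescribe

$$f(0)=0,\qquad f(W_k)=(\hat\omega_k,-2\tilde p_k,\Lambda w_k),\qquad f(Y_k)=(\hat g_k/\gamma,0,0)-AY_k.$$

Then

$$\begin{aligned}
\langle f(W_k)-f(W_l),W_k-W_l\rangle&=\|\hat\omega_k-\hat\omega_l\|^2,\\
\langle f(Y_k)-f(Y_l),Y_k-Y_l\rangle&=\gamma^{-1}\langle\hat g_k-\hat g_l,\tilde p_k-\tilde p_l\rangle,\\
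\langle f(W_k)-f(Y_l),W_k-Y_l\rangle&\ge\|\hat\omega_k\|^2+\gamma^{-1}\langle\hat g_l,\tilde p_l\rangle+(\Lambda^2-C)w_kw_l.
\end{aligned}$$

The last line holds for all $k,l$, with $C$ independent of $\Lambda$. Fix $\Lambda^2\ge C$. The corresponding pairings with the origin equal $\|\hat\omega_k\|^2$ and $\gamma^{-1}\langle\hat g_k,\tilde p_k\rangle$.

Give $W_k$ and $Y_k$ the weight $w_k$, and the origin the weight $0$. Let $Z,Z'$ be two different entries of this list, and let $w$ be the larger of their weights. By (3.16)–(3.18),

$$\langle f(Z)-f(Z'),Z-Z'\rangle\ge cw^2,\qquad\|Z-Z'\|+\|f(Z)-f(Z')\|\le Cw.$$

In particular the listed points are distinct, so the prescription is consistent. For small $\delta>0$, the map $I-\delta f$ has Lipschitz constant less than $1$ on them. Lemma 2.2 extends it to a strict contraction of $H$. The resulting extension of $f$ is Lipschitz and strongly monotone, and $\Gamma=\{0\}$.

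**Step 4: the run.** Start from $(\hat x_0,0,0)$ with $\lambda_k=1$. We have $(I+A)Y_k=W_k-f(W_k)$. So if the extrapolated point is $W_k$, then $y_k=Y_k$ and

$$d_k=(A+f)(Y_k)=(\hat g_k/\gamma,0,0),\qquad\langle W_k-Y_k,d_k\rangle=\|d_k\|^2.$$

Hence $\beta_k=1$, and by induction the algorithm follows the trajectory of Step 2. Moreover,

$$\|f(W_k)-f(Y_k)\|^2=\|W_k-Y_k\|^2-\|d_k\|^2.$$

Since $\|d_k\|\ge\tau w_k/\gamma$ and $\|W_k-Y_k\|\le Cw_k$, the test (3.1) holds with a fixed $\nu<1$. Finally, $\|x_{k+1}\|$, $\|y_k\|$ and $\|v_k\|$ are all at least $cw_k$, which grows geometrically by (3.16). ∎

### 3.4. Freely chosen parameters

Let $P$ be a nonempty compact subset of $\{p\in\mathbb R^s:\sum_i|p_i|<1\}$. Define $\gamma^*(P)$ as the infimum of $\gamma^*(\alpha)$ over the periodic schedules with values in $P$.

**Theorem 3.4.** *Every schedule with values in $P$ satisfies $\gamma^*(\alpha)\ge\gamma^*(P)$. Thus Theorem 3.1 applies to all of them when $\gamma<\gamma^*(P)$. When $\gamma^*(P)<\gamma<2$, a periodic schedule in $P$ diverges as in Theorem 3.3.*

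*Proof.* Let $0<\gamma'<\gamma^*(P)$. By shift invariance, $Q_{\gamma'}\ge0$ for every periodic schedule in $P$.

The schedules in $P$ fade uniformly. Hence $t_j$ and $r_{kj}$ are continuous on the compact space $P^{\mathbb N}$, in which periodic schedules are dense. It follows that $Q_{\gamma'}\ge0$ for every schedule in $P$.

By Lemma 3.3, $t_0$ is positive on $P^{\mathbb N}$, so it has a positive minimum. Shifting the schedule shows that this minimum bounds every $t_k$ from below. By (3.5), $Q_\gamma$ is coercive for $\gamma<\gamma'$. The last assertion follows from Theorem 3.3. ∎

For boxes we can compute the threshold and include its endpoint.

**Theorem 3.5.** *Let $\bar\alpha_i\ge0$ and $\bar a=\sum_i\bar\alpha_i\in(0,1)$, and define $\bar\gamma$ by (1.4). Consider either of the following classes of schedules:*

(A) *$0\le\alpha_{i,k}\le\bar\alpha_i$ for all $i,k$;*

(B) *$|\alpha_{i,k}|\le\bar\alpha_i$ for all $i,k$, where $\sum_i(2i+3)\bar\alpha_i\le1$.*

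*Every schedule in the class is unconditionally convergent if and only if $\gamma\le\bar\gamma$. For $\gamma<\bar\gamma$, Theorem 3.1 applies, and*

$$\sum_{k\ge0}\|v_k\|^2\le\frac{\bar\gamma\,\operatorname{dist}(x_0,\Gamma)^2}{\gamma(\bar\gamma-\gamma)c_2^2\underline\lambda^2}.\tag{3.19}$$

*For $\gamma>\bar\gamma$, the schedule $\alpha_{i,k}=\bar\alpha_i$ diverges for $A=0$ and $f(x)=\mathrm ix$ on $\mathbb C$, from $x_0=1$, with every sufficiently small constant stepsize.*

*Finally, without the restriction in* (B), *the box $P=\prod_i[-\bar\alpha_i,\bar\alpha_i]$ has $\gamma^*(P)>0$ if and only if $\bar a<1/2$.*

*Proof.* Put $T=1/(1-\bar a)$ and $\mu=\sum_i(i+1)\bar\alpha_i$. Formula (1.4) is equivalent to

$$1+\Big(\frac2{\bar\gamma}-2\Big)(1-\bar a)=2\mu T.\tag{3.20}$$

We have $\bar\gamma<2$. Also, $\bar\gamma\ge1$ exactly when $\sum_i(2i+3)\bar\alpha_i\le1$.

If $|\alpha_{i,k}|\le\bar\alpha_i$, then (3.4) gives $|t_k|\le T$ and $t_k\ge1-\bar aT$. In class (A) we have $t_k\ge1$, and in class (B) we have $\bar a\le1/3$. Hence $1/2\le t_k\le T$ in both classes.

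**Step 1: $Q_{\bar\gamma}\ge0$.** Let $g$ be finitely supported, and put $\chi=\max\{0,2-2/\bar\gamma\}\in[0,1)$. Define a symmetric matrix $M$ by

$$\sum_{j,l}M_{jl}\langle h_j,h_l\rangle=\sum_kt_k\Big[\chi\|h_k\|^2+\chi\Big\|\sum_ja_{kj}h_j\Big\|^2+2(1-\chi)\sum_ja_{kj}\langle h_j,h_k\rangle+2\sum_{j<l<k}a_{kj}\langle h_j,h_l\rangle\Big].$$

Let $\bar M$ be the same matrix with $t_k$ replaced by $T$ and $\alpha_{i,k}$ by $\bar\alpha_i$. Then $|M_{jl}|\le\bar M_{jl}$. The matrix $\bar M$ is Toeplitz, and its row sums are at most

$$R=\chi(1-\bar a)+2\mu T.$$

We claim that

$$Q_{\bar\gamma}(g)\ge R\|h\|^2-\sum_{j,l}M_{jl}\langle h_j,h_l\rangle.\tag{3.21}$$

If $\bar\gamma\ge1$, then $R=1$ by (3.20). Substituting (3.3) into (3.8) gives equality in (3.21).

If $\bar\gamma<1$, we are in class (A), and $\chi=0$. Convexity and (3.3) give

$$\|h_k\|^2\le\sum_ja_{kj}\|h_j\|^2+\frac{\|g_k\|^2}{1-\bar a}.$$

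Multiply by $t_k$, sum, and use (3.4). This gives $\sum_kt_k\|g_k\|^2\ge(1-\bar a)\|h\|^2$. Now (3.21) follows from (3.8) and (3.20).

The right side of (3.21) is at least the sum, over $j,l\ge0$, of the nonnegative terms

$$\tfrac12\bar M_{jl}(\|h_j\|^2+\|h_l\|^2)-M_{jl}\langle h_j,h_l\rangle.$$

Keeping only adjacent indices, we obtain

$$Q_{\bar\gamma}(g)\ge\sum_jF_j,\qquad F_j=\bar m(\|h_j\|^2+\|h_{j+1}\|^2)-2m_j\langle h_j,h_{j+1}\rangle\ge0.\tag{3.22}$$

Here $\bar m=\bar M_{j,j+1}>0$ and

$$m_j=M_{j,j+1}=(1-\chi)t_{j+1}a_{j+1,j}+\sum_{k>j+1}t_ka_{kj}(1+\chi a_{k,j+1}).\tag{3.23}$$

**Step 2: $\gamma<\bar\gamma$.** By (3.5), $Q_\gamma(b)\ge(1/\gamma-1/\bar\gamma)\|b\|^2$. Thus $\gamma^*(\alpha)\ge\bar\gamma$. The energy (3.9) satisfies $E_N(u)\le\|x_0-u\|^2$, and (3.19) follows from (3.2).

**Step 3: $\gamma=\bar\gamma$.** Apply (3.22) to $g_{[0,N)}$, whose increments agree with those of the run for $j<N$. Since $E_N(u)\le\|x_0-u\|^2$, the sequence $z_N$ is bounded and $\sum_jF_j<\infty$. As $t_k\ge1/2$, the sequence $g_k$ is bounded. By (3.6), so are $\omega_k$ and $x_k$.

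By Lemma 3.2 and (3.3), it suffices to prove $h_k\to0$. Suppose instead that $\|h_{k_n}\|\to\ell>0$ along a subsequence. The limits below are taken along $j=k_n+e$, where $e$ is an arbitrary fixed integer. From

$$F_j\ge\bar m(\|h_j\|-\|h_{j+1}\|)^2+2(\bar m-|m_j|)\|h_j\|\|h_{j+1}\|$$

we obtain $\|h_j\|\to\ell$ and $|m_j|\to\bar m$.

The summand of (3.23) containing $t_k$ has modulus at most $t_k/T$ times the corresponding summand of $\bar m$. Choosing $i$ with $\bar\alpha_i>0$, we deduce $t_{j+i+1}\to T$. Since $e$ is arbitrary, $t_j\to T$.

Comparing (3.4) with $T=1+\bar aT$ now forces $a_{j+i+1,j}\to\bar\alpha_i$ for every $i$. Hence $m_j\to\bar m$, and so $\|h_{j+1}-h_j\|\to0$. It follows that $\|x_{k_n+e}-x_{k_n}\|\to e\ell$ for every $e\ge1$. This contradicts the boundedness of $x_k$.

**Step 4: $\gamma>\bar\gamma$.** Use the constant schedule $\bar\alpha_i$, for which $t_k=T$. If $g=1_{[0,N)}$, then $h_k=-T+O(\theta^k)$ for $k<N$, and $h_k=O(\theta^{k-N})$ afterwards. By (3.8) and (3.20),

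$$Q_\gamma(1_{[0,N)})=NT\Big(\frac2\gamma-\frac2{\bar\gamma}\Big)+O(1).$$

The coefficient of $N$ is negative. Lemma 3.4 and (3.13) give geometric growth for every small constant stepsize.

**Step 5: general symmetric boxes.** If $\bar a<1/2$, then $t_k\ge1-\bar aT>0$ for all schedules in $P$. So $Q_\gamma$ is uniformly coercive for small $\gamma$.

If $\bar a\ge1/2$, put $\alpha_{i,i+1}=-\bar\alpha_i$, and put $\alpha_{i,k}=\bar\alpha_i$ for all other $k$. Then $t_k=T$ for $k\ge1$, and $t_0=1-\bar aT\le0$. The proof of Theorem 3.4 shows that this is impossible if $\gamma^*(P)>0$. ∎

**Remark 3.2.** For $s=1$, formula (1.4) gives the bound (1.2), now for arbitrarily varying parameters and with equality allowed.

Theorem 3.1 of [17] asserts that $\sum_i\bar\alpha_i<1$ alone makes the iterates bounded. Step 4 disproves this, for example with $s=1$, $\gamma=1$ and $\alpha_{0,k}=1/2$. The boundedness argument in [17] does use the summability condition.

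### 3.5. The best inertial parameters

Define the *mean gain* of a fading schedule by

$$\bar t(\alpha)=\limsup_{N\to\infty}\frac1N\sum_{k<N}t_k.$$

It measures the speed-up on slowly converging linear modes. Indeed, take $A=0$, $f(x)=\xi x$ on $\mathbb R$, and a constant stepsize $\lambda$ with $\varepsilon=\lambda\xi>0$ small. Then $g_k=\gamma\varepsilon\omega_k$. Lemma 3.4 gives $\omega_k/z_k=1+O(\varepsilon)$, and hence

$$\log|x_N/x_0|=-\gamma\varepsilon\sum_{k<N}t_k+O(\varepsilon+N\varepsilon^2).$$

Without inertia, $\bar t=1$.

**Theorem 3.6.** *Among fading schedules of depth $s$ with $\gamma^*(\alpha)\ge1$,*

$$\sup\bar t(\alpha)=1+\cos\frac\pi{s+2}.$$

*The supremum is approached by constant schedules with $\gamma^*>1$. In particular, it bounds the mean gain of every nonnegative or periodic fading schedule that is unconditionally convergent for $\gamma=1$.*

*Proof.* For $1\le l\le s$, put $n_{l,j}=\sum_{k\ge j+l}t_ka_{kj}$. By (3.4), $n_{1,j}=t_j-1$. Choose a sequence of horizons $N$ along which each average $N^{-1}\sum_{j<N}n_{l,j}$ converges to some $n_l$, with $n_1=\bar t-1$.

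Fix $\gamma<1$. Then $Q_\gamma\ge0$ on some tail $[n,\infty)$. Let $h_j=e^{\mathrm ij\vartheta}$ for $n\le j<N$, and $h_j=0$ otherwise. The sequence $g$ given by (3.3) is finitely supported in that tail. Divide (3.8) by $N$ and pass to the limit:

$$1-2\sum_{l=1}^sn_l\cos l\vartheta\ge-C\Big(\frac2\gamma-2\Big).$$

Letting $\gamma\uparrow1$ and applying Lemma 2.3 proves the upper bound.

Conversely, multiply the coefficients $n_l$ of an extremal polynomial in Lemma 2.3 by a factor slightly below $1$. The polynomial becomes strictly positive, and $|n_l|\le n_1<1$. With $n_{s+1}=0$, put

$$\alpha_i=\frac{n_{i+1}-n_{i+2}}{1+n_1}\in(-1,1),\qquad p(\zeta)=1-\sum_{i=0}^{s-1}\alpha_i\zeta^{i+1}.\tag{3.24}$$

Then $(1+n_1)p(\zeta)=1+(1-\zeta)\sum_ln_l\zeta^{l-1}$. For $\zeta=e^{\mathrm i\vartheta}$,

$$(1+n_1)\operatorname{Re}\big[(1-\zeta)p(\zeta)\big]=\tfrac12|1-\zeta|^2\Big(1-2\sum_ln_l\cos l\vartheta\Big).$$

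By the minimum principle and $p(1)>0$, the polynomial $p$ has no zero in the closed unit disc. The entries of $G$ are the Taylor coefficients of $1/p$. So the schedule is fading, with $t_k=1/p(1)=1+n_1$ and $n_{l,j}=n_l$.

By (3.8) and Parseval's identity, $Q_1(g)\ge c\|h\|^2\ge c'\|g\|^2$. Hence $\gamma^*>1$ by (3.5). The last assertion follows from Theorems 3.2 and 3.3. ∎

## 4. Applications to variational inequality problems

Let $\mathcal C\subset H$ be nonempty, closed and convex, and let $A$ be its normal cone. Then (1.1) is the problem of finding $x^*\in\mathcal C$ with

$$\langle f(x^*),x-x^*\rangle\ge0\qquad(x\in\mathcal C).\tag{4.1}$$

The resolvent in Algorithm 3.1 becomes the projection onto $\mathcal C$.

**Corollary 4.1.** *Assume Conditions (i)–(iii), and choose the parameters in any way within class* (A) *or* (B) *of Theorem 3.5. If $\gamma\le\bar\gamma$, the iterates converge weakly to a solution of (4.1). If $\gamma<\bar\gamma$, then (3.19) holds. If in addition $H=\mathbb R^n$, $\mathcal C$ is polyhedral and $f$ is affine, the convergence is R-linear.*

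*Proof.* Only the last claim needs an argument. By Robinson's theorem [15], a multifunction on $\mathbb R^n$ whose graph is a finite union of polyhedra is upper Lipschitz at every point. Applied to $(A+f)^{-1}$ at $0$, this gives (3.10). Now use Theorem 3.1(b). ∎

The same argument applies to the LASSO, since $\partial\|\cdot\|_1$ has such a graph. It therefore covers both test problems of [17].

## 5. Examples

**Example 5.1.** Let $s=2$, $|\alpha_{0,k}|\le1/5$ and $|\alpha_{1,k}|\le1/20$. This is class (B). All these schedules are unconditionally convergent exactly when $\gamma\le15/13$.

**Example 5.2.** For a constant fading schedule, let $p(\zeta)=1-\sum_i\alpha_i\zeta^{i+1}$ and $t=1/p(1)$. Then

$$\sum_{k\ge1}r_{k0}\zeta^k=\frac{t-1/p(\zeta)}{1-\zeta}-(t-1).$$

Computing the symbol of the Toeplitz form $Q_\gamma$ gives

$$\frac1{\gamma^*}=1-\inf_{|\zeta|=1,\ \zeta\ne1}\operatorname{Re}\frac1{(1-\zeta)p(\zeta)}.$$

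For $s=1$, the constants $1/2$ and $-1/2$ have thresholds $1/2$ and $9/4$. However, Step 5 of the proof of Theorem 3.5 shows that $\gamma^*(\{-1/2,1/2\})=0$. Periodic switching between these two values can thus cause divergence however small $\gamma$ is.

**Example 5.3.** For $s=1,2,3$, the best mean gains in Theorem 3.6 are $1.5$, about $1.707$ and about $1.809$. These diminishing returns agree qualitatively with the experiments in [17].

For $s=2$, an extremal polynomial is $(\cos\vartheta-1/\sqrt2)^2$. Formula (3.24) gives the limiting parameters $\alpha_0\approx0.561$ and $\alpha_1\approx-0.146$.

## 6. Conclusion

One quadratic form gives a convergence threshold for MiPCA with any fading schedule, together with convergence rates. Over all admissible stepsizes, this threshold is exact for nonnegative schedules, for periodic schedules, and for free choice from a compact subset of the open $\ell^1$ unit ball.

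Three questions remain open here. We have not proved necessity for an individual aperiodic schedule with negative entries. The endpoint $\gamma=\gamma^*$ is settled only for the two classes in Theorem 3.5. Finally, if the stepsize must be a constant below $1/L$, those two classes keep the same threshold, but other schedules may admit a larger one.
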